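# The sharp acceleration exponent of the Stein accelerated information gradient flow

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine how much the Stein accelerated information gradient (S-AIG) flow of Wang and Li can speed up Stein variational gradient descent (SVGD). We consider Matérn kernels, targets that need not be log-concave, and arbitrary initial densities of finite relative entropy. On the torus, damping of order $t^{-1/3}$ makes the kernel Stein discrepancy $O(T^{-2/3})$ outside a small fraction of $[T/2,T]$. On $\mathbb R^n$ the same rate is attained up to a logarithm. The worst-case rate of SVGD is $T^{-1/2}$. We prove that the exponent $2/3$ is optimal over a class of dampings containing $At^{-\theta}$ for all $0\le\theta\le1$. In particular, Nesterov's damping $3/t$ gives no worst-case acceleration, although its linearization converges at rate $T^{-1}$. We also obtain an exact particle formulation that needs neither density estimation nor matrix inversion.

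## 1. Introduction

Many sampling methods in Bayesian inference minimize the Kullback–Leibler (KL) divergence to the target along a gradient flow. The metric determines the algorithm. The Stein metric gives SVGD [11, 12], whose velocity can be computed directly from particles.

The norm of this velocity is the kernel Stein discrepancy (KSD). Dissipation of the KL divergence shows that the KSD is $O(T^{-1/2})$ at a typical time in $[0,T]$ [8, 11]. Stronger results are difficult because log-concavity of the target does not give strong convexity in the Stein metric [4]. Chizat, Colombo, Colombo and Fernández-Real [3] obtain polynomial rates in strong norms for Riesz kernels, starting near the target.

In Euclidean space, momentum with damping $3/t$ accelerates convex minimization [16]. Wang and Li [17] extend this dynamics to four metrics on probability space. They prove rates for the Fisher–Rao and Wasserstein metrics under geodesic convexity. For the Stein metric they keep the Euclidean damping rules and observe acceleration numerically. This leads us to ask: *How much faster than SVGD can the S-AIG flow be, and which damping achieves this?*

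The closest work is by Stein and Li [14, 15]. They construct a score-free scheme for the S-AIG flow, and they derive rates for its linearization with bilinear kernels and Gaussian densities. To our knowledge, no rate is known for the nonlinear flow with a kernel of infinite rank. For nonconvex Euclidean functions with Lipschitz Hessian, Okamura, Marumo and Takeda [13] obtain the gradient rate $T^{-4/7}$ at time averages of the heavy-ball trajectory.

We show that the optimal worst-case exponent is $2/3$. The upper bound is global and concerns the density itself, without averaging or restarts. It rests on a substitute for convexity: the negative part of the second variation of the KL divergence is bounded by the KSD. The lower bound comes from a nonlinear effect. Weak damping stores kinetic energy at fine scales, and this energy exerts a pressure that distorts the density at large scales.

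Section 2 reviews the setting, and Section 3 gives the particle formulation. Sections 4 and 5 present the upper and lower bounds. Detailed proofs are in the appendices.

## 2. Reviews

### 2.1. Stein metric and kernel Stein discrepancy

Let $\Omega$ be $\mathbb R^n$ or $\mathbb T^n=(\mathbb R/2\pi\mathbb Z)^n$, with normalized Lebesgue measure on the torus. The target is a probability density $\rho^*=e^{-f}$. We assume that $f$ is smooth and that each derivative of order at least two is bounded. On $\mathbb R^n$ we also assume $|\nabla f(x)|\to\infty$ as $|x|\to\infty$. Examples include finite Gaussian mixtures with a common covariance and logistic regression posteriors with a Gaussian prior. Write $E(\rho)=\mathrm{KL}(\rho\|\rho^*)$.

Fix an integer $s>n/2+2$. The Matérn kernel $k$ is the Green function of $(1-\Delta)^s$. Its reproducing kernel Hilbert space of vector fields is $H^s$, with inner product $\langle\cdot,\cdot\rangle$ and norm $\|\cdot\|$. Constants $c,C>0$, including those in $O(\cdot)$, depend only on $n,s,f$.

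Define the Stein operator $\mathcal A$, the SVGD velocity $g_\rho$ and the KSD by
$$
\mathcal Aw=\nabla\cdot w-\nabla f\cdot w,\qquad \langle g_\rho,w\rangle=\int\mathcal Aw\,d\rho,
$$
$$
\mathrm{KSD}(\rho)=\|g_\rho\|=\|\nabla\rho+\rho\nabla f\|_{H^{-s}}.
$$
Mean-field SVGD is the equation $\partial_t\rho+\nabla\cdot(\rho g_\rho)=0$.

The inequality $f(x-z)\le f(x)-z\cdot\nabla f(x)+C|z|^2$ and the entropy inequality give
$$
\int e^{z\cdot\nabla f}d\rho^*\le e^{C|z|^2},\qquad
\mathrm{KSD}(\rho)\le C\int(1+|\nabla f|)\,d\rho\le C(1+E(\rho)).\tag{1}
$$

### 2.2. The Stein AIG flow

For the KL divergence, the flow of [17] is
$$
\begin{cases}
\partial_t\rho+\nabla\cdot(\rho u)=0,\qquad u=k*(\rho\nabla\Phi),\\
\partial_t\Phi+\alpha_t\Phi+u\cdot\nabla\Phi+\log\rho+f=0,\qquad \Phi_0=0.
\end{cases}\tag{S-AIG}
$$

**Definition 1.** A nonnegative damping $\alpha\in C^1(0,\infty)$ is *admissible* if $0\le-\dot\alpha_t\le\alpha_t/t$.

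This includes $At^{-\theta}$ for $A\ge0$ and $0\le\theta\le1$, and hence both damping rules of [17]. Set
$$
b_t=\int_0^t\exp\Big(-\int_\tau^t\alpha\Big)d\tau,\qquad\text{so that}\quad \dot b+\alpha b=1.
$$
Since $\alpha_t\le\alpha_\tau\le t\alpha_t/\tau$ for $\tau\le t$, we have
$$
(1/t+\alpha_t)^{-1}\le b_t\le\min\{t,1/\alpha_t\},\qquad 0\le\dot b\le1,\qquad |b\ddot b|\le2.\tag{2}
$$

### 2.3. Sobolev diffeomorphisms

We use three classical facts, valid for integers $s>n/2+1$ [5]; see also [2]. The flow of a field in $C_tH^s$ is a continuous curve of diffeomorphisms in $\mathrm{id}+H^s$. Composition of an $H^s$ field with such a diffeomorphism is jointly continuous. Finally,
$$
M(\zeta)(v,w)=\langle v\circ(\mathrm{id}+\zeta)^{-1},\,w\circ(\mathrm{id}+\zeta)^{-1}\rangle
$$
defines a smooth map from a neighborhood of $0\in H^s$ to the bounded bilinear forms on $H^s$.

## 3. Particle formulation of the S-AIG flow

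The substitution $\Phi=\Psi-b_t\log\rho$ removes the score $\nabla\log\rho$ from the dynamics. For positions $X_t$ and momenta $P_t=\nabla\Psi_t(X_t)$, it gives
$$
\begin{cases}
u_t(x)=\displaystyle\int\big[k(x-X_t)P_t-b_t\nabla k(x-X_t)\big]d\rho_0,\\
\dot X_t=u_t(X_t),\\
\dot P_t=-\alpha_tP_t-\nabla f(X_t)-\nabla u_t(X_t)^TP_t-b_t\nabla(\nabla\cdot u_t)(X_t),
\end{cases}\tag{3}
$$
with $X_0=\mathrm{id}$ and $P_0=0$. Write $\rho_t=(X_t)_\#\rho_0$ and $[u,w]=u\cdot\nabla w-w\cdot\nabla u$.

**Proposition 1.** *Let $\alpha$ be admissible and let $\rho_0$ be a probability measure with $\int|\nabla f|d\rho_0<\infty$. Then (3) has a unique global solution with $X_t-\mathrm{id}$ and $P_t/(1+|\nabla f|)$ bounded locally uniformly in $t$. It satisfies $u\in C([0,\infty);H^{s+1})\cap C^1((0,\infty);H^s)$ and*
$$
\langle\partial_tu+\alpha u,w\rangle=\langle u,[u,w]\rangle+\int\mathcal Aw\,d\rho_t,\qquad w\in H^{s+1}.\tag{4}
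$$
*If $E_0=E(\rho_0)$ is finite, then*
$$
E(\rho_t)+\tfrac12\|u_t\|^2+\int_0^t\alpha_\tau\|u_\tau\|^2d\tau=E_0.\tag{5}
$$
*If $\rho_0$ is smooth and positive with $\nabla\rho_0\in L^1$, then $\rho_t$ is the density of a classical solution of (S-AIG).*

We take (3) as the definition of the flow for general data.

**Remark 1.** For an empirical measure on $N$ points, (3) is a closed ODE whose right side costs $O(N^2)$ operations, as in SVGD. The scheme of [17] estimates the score, and that of [14] inverts a kernel matrix. Our substitution is of Hopf–Cole type; compare [9]. Equation (4) is a damped and forced EPDiff equation, and the particles are analogous to its singular solutions [7].

## 4. Convergence rate analysis

Let $R_\varepsilon=1$ on $\mathbb T^n$ and $R_\varepsilon=\sqrt{\log(1/\varepsilon)}$ on $\mathbb R^n$.

**Theorem 1.** *Suppose that $E_0<\infty$ and that $\alpha$ is admissible with $2/T\le\alpha_T\le1$. For $0<\varepsilon\le1/e$,*
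$$
\big|\{t\in[T/2,T]:\mathrm{KSD}(\rho_t)>\varepsilon\}\big|
\le CE_0\left(\frac{\alpha_T}{\varepsilon^2}+\frac{R_\varepsilon^2}{\alpha_T^3}\right)+\frac C{\alpha_T}\log\frac1\varepsilon .
$$

Substituting particular dampings gives the following rates.

**Corollary 1.** *Fix $A>0$. As $T\to\infty$, each bound below holds outside a fraction $CE_0A^{-3}+o(1)$ of $[T/2,T]$.*

1. *On $\mathbb T^n$, with $\alpha_t=At^{-\theta}$ and $0\le\theta\le1/3$,*
$$\mathrm{KSD}(\rho_t)\le A^2T^{-(1+\theta)/2}.$$
2. *On $\mathbb R^n$, with the constant damping $\alpha=A(T^{-1}\log T)^{1/3}$,*
$$\mathrm{KSD}(\rho_t)\le A^2T^{-2/3}(\log T)^{1/6}.$$

The proof starts from the second variation of $\zeta\mapsto E((\mathrm{id}+\zeta)_\#\rho)$ at zero. This is $\int q(v,w)d\rho$, where
$$
q(v,w)=\operatorname{tr}(\nabla v\nabla w)+\nabla^2f(v,w).
$$
Fix $0\le\varphi\in C_c^\infty(\Omega)$ with $\int\varphi\,d\rho^*=1$, and put
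$$
\mu=\int\varphi\,d\rho\in[0,C],\qquad \sigma=\rho-\mu\rho^*.
$$

**Lemma 1.** *For every probability measure $\rho$ with $\int|\nabla f|d\rho<\infty$, we have $\|\sigma\|_{H^{1-s}}\le C\,\mathrm{KSD}(\rho)$. Moreover, for $v,w\in H^s$,*
$$
\left|\int q(v,w)\,d\rho-\mu\int\mathcal Av\,\mathcal Aw\,d\rho^*\right|\le C\,\mathrm{KSD}(\rho)\|v\|\|w\|.
$$

Thus the second variation is nonnegative up to an error of the size of the gradient.

The Lyapunov functions in [17] involve a geodesic to the target. Ours uses the particle acceleration $a=\partial_tu+u\cdot\nabla u$. Define
$$
I=\int(\mathcal Au)^2d\rho^*,\qquad J=\int q(u,u)\,d\sigma,
$$
$$
\mathcal E=\tfrac14\|a\|^2+\tfrac14\|a+\alpha u\|^2+\tfrac12\mu I-J+C_1\|u\|^4,
$$
$$
Y^2=\|a\|^2+\mu I+\alpha^2\|u\|^2+\|u\|^4.
$$
The correction $J$ cancels a cubic term that the damping cannot absorb.

**Proposition 2.** *For a sufficiently large constant $C_1$, we have $cY^2\le\mathcal E\le CY^2$ and $\mathrm{KSD}(\rho_t)\le CY$. Under the assumptions of Theorem 1, on $[T/2,T]$ we also have $Y\le C(1+E_0)$ and*
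$$
\dot{\mathcal E}\le-\tfrac14\alpha Y^2+\alpha^3\|u\|^2+C\|u\|Y(R_\varepsilon Y+\varepsilon).\tag{6}
$$

*Proof of Theorem 1.* Choose $c_0>0$ with $\mathcal E\ge c_0\,\mathrm{KSD}^2$, and set
$$
\ell=\max\{0,\log(\mathcal E/(c_0\varepsilon^2))\}.
$$
This function is Lipschitz on $[T/2,T]$, and it is positive whenever $\mathrm{KSD}>\varepsilon$. Where $\ell>0$ we have $Y\ge c\varepsilon$. There (6) and Young's inequality give
$$
\dot\ell\le-2c_1\alpha+\frac{C\alpha^3}{\varepsilon^2}\|u\|^2+CR_\varepsilon\|u\|
\le-c_1\alpha+C\left(\frac{\alpha^2}{\varepsilon^2}+\frac{R_\varepsilon^2}{\alpha^2}\right)\alpha\|u\|^2 .
$$
Elsewhere $\dot\ell=0$ almost everywhere. Since $\alpha_T\le\alpha\le2\alpha_T$ on the interval, integration and (5) yield
$$
c_1\alpha_T|\{\ell>0\}|\le\ell(T/2)+CE_0\left(\frac{\alpha_T^2}{\varepsilon^2}+\frac{R_\varepsilon^2}{\alpha_T^2}\right).
$$
Finally, $\ell(T/2)\le C(E_0+\log(1/\varepsilon))$ and $\alpha_T\le1\le R_\varepsilon$. ∎

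## 5. Optimality of the rate

**Theorem 2.** *Let $\rho^*$ be uniform on $\mathbb T^n$, $n\ge2$. Let $T\ge1$, let $\alpha$ be admissible, and put $B=(1/T+\alpha_T)^{-1}$. There is a smooth initial density with $\frac12\le\rho_0\le\frac32$ such that, for every $t\in[T/2,T]$,*
$$
\mathrm{KSD}(\rho_t)\ge c\max\Big\{\min\{1,(BT)^{-1/2}\},\ B^{1/4}T^{-3/4}\Big\}\ge cT^{-2/3}.
$$
*For SVGD there is such a density with $\mathrm{KSD}(\rho_t)\ge cT^{-1/2}$ on $[0,T]$.*

Together with Corollary 1, this gives the following worst-case rates at typical times, over data with $E_0\le1$. In the second row, $A$ is a sufficiently large constant.

| Dynamics | Worst-case KSD |
|---|---|
| SVGD | of order $T^{-1/2}$ |
| $\alpha_t=At^{-\theta}$, $0\le\theta\le1/3$ | of order $T^{-(1+\theta)/2}$ |
| $\alpha_t=At^{-\theta}$, $1/3<\theta\le1$ | at least of order $T^{-(3-\theta)/4}$ |

Hence $\theta=1/3$ is the unique optimal power, and $3/t$ is no better than SVGD.

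**Remark 2.** Linearization predicts a different answer. With damping $3/t$, a Fourier coefficient $z$ of frequency $\xi$ solves
$$
\ddot z+\frac3t\dot z+\omega_\xi^2z=0,\qquad \omega_\xi^2=\frac{|\xi|^2}{(1+|\xi|^2)^s}.
$$
Thus $z_t=2J_1(\omega_\xi t)z_0/(\omega_\xi t)$, where $J_1$ is the Bessel function. The linearized KSD is therefore at most $2\|\rho_0-1\|_{L^2}/t$.

The bound $B^{1/4}T^{-3/4}$ comes from the data
$$
\rho_0=1+\tfrac12\cos x_1\cos(\lambda x_2).
$$
The rapid oscillation acquires kinetic energy of order $b_t^2\lambda^{2-2s}$, distributed like $\cos^2x_1$. Through the quadratic term in (4), this forces a mode $\cos2x_1$ of the same size in the density. Appendix C shows that this balance persists until time $T$. The mechanism is analogous to the radiation stress of water waves [10], and our coordinates follow the idea of the Lagrangian mean [1].

## 6. Conclusion

The S-AIG flow improves the worst-case KSD exponent of SVGD from $1/2$ to $2/3$, and no admissible damping does better. The optimal damping has order $t^{-1/3}$.

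These rates concern the continuous-time mean-field flow with Matérn kernels. The upper bound allows exceptional times, and the data in the lower bound depend on $T$. We have not determined the exact rate for $\theta>1/3$, or whether the logarithm on $\mathbb R^n$ is needed. Rates for finitely many particles, for discrete time and with adaptive restart remain open.

## Appendix A. Proof of Proposition 1

Write the equation for $P$ in integral form, with the factor $\exp(-\int_\tau^t\alpha)\le1$. Since $2s>n+4$, we have $k\in C_b^4$. Picard iteration in the norm
$$
\|X-\mathrm{id}\|_\infty+\|P/(1+|\nabla f|)\|_\infty
$$
gives a unique local solution. Translations of $k$ and $\nabla k$ are continuous in $H^{s+1}$ and $C^1$ in $H^s$, which gives the regularity of $u$.

The reproducing property gives
$$
\langle u,w\rangle=\int\big[P\cdot w(X)+b\,\nabla\cdot w(X)\big]d\rho_0.
$$
Differentiate this identity, using $\dot b=1-\alpha b$ and
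$$
\nabla\cdot[u,w]=u\cdot\nabla(\nabla\cdot w)-w\cdot\nabla(\nabla\cdot u).
$$
The result is (4). Taking $w=u$ gives
$$
\frac d{dt}\frac{\|u\|^2}2=-\alpha\|u\|^2+\langle g_\rho,u\rangle .\tag{7}
$$
Since $\nabla f$ is Lipschitz,
$$
\|g_{\rho_t}\|\le C\Big(1+\int|\nabla f|d\rho_0+\int_0^t\|u_\tau\|d\tau\Big).
$$
Grönwall's inequality bounds $\|u\|$ on finite intervals. As $H^s\subset C_b^2$, this also bounds the Picard norm, so the solution is global.

By change of variables, $E(\rho_t)-E_0=\int[f(X_t)-f-\log\det\nabla X_t]d\rho_0$. Its derivative is $-\langle g_\rho,u\rangle$, and (7) gives (5).

For smooth positive data, write $\mathrm D_t=\partial_t+u\cdot\nabla$ and solve
$$
\mathrm D_t\Psi+\alpha\Psi+f+b\nabla\cdot u=0,\qquad\Psi_0=0.
$$
Then $\nabla\Psi_t(X_t)$ solves the same linear equation as $P_t$, so the two agree. Set $\Phi=\Psi-b\log\rho$. Since $\mathrm D_t\log\rho=-\nabla\cdot u$,
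$$
\mathrm D_t\Phi+\alpha\Phi=-f-(\dot b+\alpha b)\log\rho=-f-\log\rho.
$$
Integration by parts in (3) gives $u=k*(\rho\nabla\Phi)$. ∎

## Appendix B. Proofs for the upper bound

### B.1. Proof of Lemma 1

Put $\Lambda=(1-\Delta)^{1/2}$ and $z=\Lambda^{-s}\sigma\in H^1$. All derivatives of $\partial_if$ of positive order are bounded. Hence the commutator $[\Lambda^{-s},\partial_if]$ is a pseudodifferential operator of order $-s-1$, and in particular maps $H^{-s}$ to $L^2$ [6, §18.1].

The finite measure $\sigma\nabla f$ belongs to $H^{-s}$, so $z\nabla f\in L^2$. Also $\nabla\sigma+\sigma\nabla f=\nabla\rho+\rho\nabla f$, which gives
$$
\|\nabla z+z\nabla f\|_{L^2}\le\mathrm{KSD}(\rho)+C\|z\|_{L^2}.
$$
The square of the left side equals $\int(|\nabla z|^2+z^2|\nabla f|^2-z^2\Delta f)$. Therefore
$$
\|z\|_{H^1}+\|z\nabla f\|_{L^2}\le C\big(\mathrm{KSD}(\rho)+\|z\|_{L^2}\big).\tag{8}
$$

Suppose that the first assertion fails. After normalization, there are signed measures $\sigma_j$ with
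$$
\|z_j\|_{H^1}=1,\qquad\int\varphi\,d\sigma_j=0,\qquad\|\nabla\sigma_j+\sigma_j\nabla f\|_{H^{-s}}\to0.
$$
By (8), $z_j\nabla f$ is bounded in $L^2$. Rellich's theorem, together with $|\nabla f|\to\infty$ on $\mathbb R^n$, gives a subsequence converging in $L^2$. Its limit $z$ is nonzero by (8). The distribution $\Lambda^sz$ satisfies $\nabla(e^f\Lambda^sz)=0$, so it is a multiple of $\rho^*$. It annihilates $\varphi$ and therefore vanishes, a contradiction.

For the second assertion, direct differentiation gives
$$
q(v,w)=\mathcal A(v\cdot\nabla w)-v\cdot\nabla\mathcal Aw.\tag{9}
$$
Integrating by parts, and using that $H^{s-1}$ is an algebra, we obtain
$$
\int q(v,w)\,d\rho^*=\int\mathcal Av\,\mathcal Aw\,d\rho^*,\qquad
\|q(v,w)\|_{H^{s-1}}\le C\|v\|\|w\|.\tag{10}
$$
It remains to pair $q(v,w)$ with $\sigma$. ∎

### B.2. The equation for the acceleration

Define
$$
\Gamma(\zeta)(v,v,w)=\tfrac12M'(\zeta)[w](v,v)-M'(\zeta)[v](v,w).
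$$
For $v,w\in H^{s+1}$ we have $M'(0)[z](v,w)=-\langle z\cdot\nabla v,w\rangle-\langle v,z\cdot\nabla w\rangle$. Thus (4) reads
$$
\langle a+\alpha u-g_\rho,w\rangle=\Gamma(0)(u,u,w).
$$
This extends to all $w\in H^s$ and yields
$$
\|a+\alpha u-g_\rho\|\le C\|u\|^2.\tag{11}
$$

Fix $t_0>0$. For $t$ near $t_0$, set $\zeta_t=X_t\circ X_{t_0}^{-1}-\mathrm{id}$ and
$$
V(\zeta)=\int\big[f(x+\zeta)-f(x)-\log\det\nabla(\mathrm{id}+\zeta)\big]d\rho_{t_0}.
$$
Then $\dot\zeta=u\circ(\mathrm{id}+\zeta)$ and $\ddot\zeta=a\circ(\mathrm{id}+\zeta)$ are continuous in $H^s$. Right invariance of $M$ turns the preceding identity into
$$
M(\zeta)(\ddot\zeta+\alpha\dot\zeta,w)+V'(\zeta)w=\Gamma(\zeta)(\dot\zeta,\dot\zeta,w).
$$
The maps $M,\Gamma,V$ are smooth and $\alpha$ is $C^1$, so $\zeta$ is $C^3$.

Differentiate at $t_0$, where $(\zeta,\dot\zeta,\ddot\zeta)=(0,u,a)$. The terms involving $M'$, $\Gamma$ or $\Gamma'$ are bounded by
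$$
C\|u\|\big(\|a\|+\alpha\|u\|+\|u\|^2\big)\|w\|.
$$
The constant is uniform in time because $M$ does not depend on $t_0$. We evaluate $V''(0)(u,w)$ by Lemma 1, noting that $\|g_\rho\|\le CY$ by (11). This gives
$$
\langle\dddot\zeta+\alpha a+\dot\alpha u,w\rangle+\mu\int\mathcal Au\,\mathcal Aw\,d\rho^*=O(\|u\|Y\|w\|).\tag{12}
$$

### B.3. Proof of Proposition 2

By Lemma 1, (10) and (11),
$$
\|\sigma\|_{H^{1-s}}\le CY,\qquad I\le C\|u\|^2,\qquad |J|\le C\big(\|a+\alpha u\|+\|u\|^2\big)\|u\|^2.
$$
Young's inequality gives $cY^2\le\mathcal E\le CY^2$ for large $C_1$. The bound $Y\le C(1+E_0)$ follows from (1), (5), (11) and $\alpha\le2$.

Write the norms in $\mathcal E$ through $M$, for example $\|a\|^2=M(\zeta)(\ddot\zeta,\ddot\zeta)$. Applying (12) with $w=a$ and $w=a+\alpha u$ gives
$$
\begin{aligned}
\frac d{dt}\frac{\|a\|^2+\|a+\alpha u\|^2}4
={}&-\frac\alpha2(\|a\|^2+\mu I)-\frac{\dot\alpha}2\langle u,a\rangle\\
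&-\mu\int\mathcal Au\,\mathcal Aa\,d\rho^*+O(\|u\|Y^2).
\end{aligned}\tag{13}
$$
By (7), the derivative of $\|u\|^4$ is $O(\|u\|^3Y)=O(\|u\|Y^2)$.

For a time-dependent function $\psi$, we have
$$
\frac d{dt}\int\psi\,d\rho=\int\mathrm D_t\psi\,d\rho,\qquad
\frac d{dt}\int\psi\,d\rho^*=\int(\mathrm D_t\psi+\psi\,\mathcal Au)\,d\rho^*.
$$
Abbreviate $q=q(u,u)$. By (9) and direct differentiation,
$$
\mathrm D_t\mathcal Au=\mathcal Aa-q,\qquad
\mathrm D_tq=2q(u,a)-2\operatorname{tr}((\nabla u)^3)+\nabla^3f(u,u,u).
$$
In particular $\|\mathrm D_tq\|_{H^{s-1}}\le C\|u\|Y$. It follows that
$$
\dot I=2\int\mathcal Au\,(\mathcal Aa-q)\,d\rho^*+\int(\mathcal Au)^3d\rho^*,
$$
$$
\dot J=-\mu\int q\,\mathcal Au\,d\rho^*-\dot\mu I+O(\|u\|Y^2).
$$
Moreover $|\dot\mu|=|\int u\cdot\nabla\varphi\,d(\mu\rho^*+\sigma)|\le C\|u\|(\mu+Y)$. Since $\mu I\le Y^2$ and $I\le CY$, we get $|\dot\mu|I\le C\|u\|Y^2$. The terms containing $q\,\mathcal Au$ now cancel:
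$$
\frac d{dt}\Big(\frac{\mu I}2-J\Big)=\mu\int\mathcal Au\,\mathcal Aa\,d\rho^*+\frac\mu2\int(\mathcal Au)^3d\rho^*+O(\|u\|Y^2).\tag{14}
$$

Pointwise, $|\mathcal Au|\le C\|u\|(1+|\nabla f|)$. By (1), for a large constant $C_2$,
$$
\int_{|\nabla f|>C_2R_\varepsilon}(1+|\nabla f|)^3d\rho^*\le\varepsilon.
$$
On the torus this region is empty. Splitting the cubic integral accordingly gives
$$
\mu\int|\mathcal Au|^3d\rho^*\le CR_\varepsilon\|u\|\mu I+C\varepsilon\|u\|^3\le C\|u\|Y(R_\varepsilon Y+\varepsilon).
$$

On $[T/2,T]$ we have $t\alpha_t\ge1$, so $|\dot\alpha|\le\alpha^2$ and
$$
\tfrac12|\dot\alpha\langle u,a\rangle|\le\tfrac14\alpha\|a\|^2+\tfrac14\alpha^3\|u\|^2.
$$
Adding (13) and (14), and using $\alpha\|u\|^4\le\|u\|Y^2$, proves (6). ∎

## Appendix C. Proof of Theorem 2

### C.1. Rescaling and transport estimates

Here $f=0$, and $n\ge2$ implies $s\ge4$. For an integer $\lambda\ge1$, put
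$$
x=x_1,\quad y=\lambda x_2,\qquad
\omega=\lambda^{1-s},\quad\kappa_t=b_t^2\omega^2,\quad\kappa=B^2\omega^2,\quad\eta=BT\omega^2.
$$
Since $B\le T$, we have $\kappa\le\eta$. By (2), $b_t\le2B$ on $[0,T]$ and $b_t\ge B/2$ on $[T/2,T]$.

Our data depend only on $(x,y)\in\mathbb T^2$ and are even in each variable. By uniqueness, so are $\rho$ and $\Phi$. Write $|\cdot|_i$ for the $H^i$ norm in $(x,y)$. A bar denotes the average in $y$, and a tilde denotes the remainder.

With $h=\log\rho$ and $U=(u_1,\lambda u_2)$, the flow becomes
$$
\partial_th+U\cdot\nabla h+\nabla\cdot U=0,\qquad
\partial_t\Phi+U\cdot\nabla\Phi+\alpha\Phi+h=0,\tag{15}
$$
$$
U=\big(K(\rho\Phi_x),\lambda^2K(\rho\Phi_y)\big),\qquad K=(1-\partial_x^2-\lambda^2\partial_y^2)^{-s}.
$$
By symmetry, $\bar U=(v,0)$ with $v(x)$ odd. Since $U\in C_tH^{s+1}$, the functions $h,\Phi$ lie in $C_tH^s$, which justifies the estimates below.

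Set $\delta(t)=\int_0^t(|U|_{s-1}+|\nabla\cdot U|_{s-1})d\tau$. While $\delta\le1$, the usual $H^{s-1}$ energy estimates for (15) give
$$
|h|_{s-1}\le C,\qquad|\Phi|_{s-1}\le Cb,\qquad|\partial_th|_{s-2}\le C\dot\delta,\qquad\|\rho-\rho_0\|_\infty\le C\delta.\tag{16}
$$

Let $\tilde K$ be the restriction of $K$ to Fourier modes $(l,j)$ with $j\ne0$. Its symbol satisfies
$$
(1+l^2+j^2)^{i/2}\tilde K\le\lambda^{i-2s}\quad(i=0,1,2),\qquad\lambda^2j^2\tilde K\le\omega^2.\tag{17}
$$
By (16), $|\rho\Phi_x|_{s-2}\le Cb$. For $|\beta|\le s-1$, the product rule shows that $\partial^\beta(\rho\Phi_y)$ equals $\partial_y(\rho\,\partial^\beta\Phi)$ plus a term of $L^2$ norm at most $Cb$. Hence
$$
\lambda|\tilde U_1|_{s-1}+|\tilde U_1|_s+|\tilde U_2|_{s-1}+|\partial_y\tilde U_2|_{s-1}\le Cb\omega^2,\qquad
\dot\delta\le C(b\omega^2+\|v\|).\tag{18}
$$

### C.2. The first example

Take $\rho_0=1+\frac12\cos y$. Then $v=0$. If $\eta$ is below a small constant $\eta_0$, then (18) and continuity give $\delta(T)\le C\eta$, and so $\int\rho_t\cos y\ge1/8$ on $[0,T]$. Testing the KSD with the field $\sin(\lambda x_2)e_2$ gives $\mathrm{KSD}(\rho_t)\ge c\omega$.

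Choose the least $\lambda$ with $\eta\le\eta_0$. Then $\omega\ge c\min\{1,(BT)^{-1/2}\}$, which is the first bound. For SVGD we have $\Phi=-h$, and the same argument applies with $b=B=1$.

### C.3. Parameters for the second example

We fix a small $\delta_0$, then a much smaller $c_*$, then a large $L$. The constants $C$ below do not depend on these choices.

If $B^3<LT$, then $B^{1/4}T^{-3/4}\le\min\{1,L^{1/4}(BT)^{-1/2}\}$, and the first example suffices. So assume $B^3\ge LT$. Choose the least $\lambda$ for which $\kappa\le c_*B^{1/4}T^{-3/4}$. Then $\lambda$ is large and
$$
\kappa\ge4^{1-s}c_*B^{1/4}T^{-3/4}.
$$
Direct substitution gives
$$
\eta\le c_*,\qquad\kappa\eta\sqrt{BT}\le c_*^2,\qquad(\lambda\kappa)^{s-1}\le B\kappa^2\le c_*^2,\qquad\omega\le\kappa.\tag{19}
$$
The last inequality follows from $\omega^2/\kappa^2\le4^{s-1}c_*^{-1}L^{-3/4}$.

Take $\rho_0=1+\frac12\cos x\cos y$, and define
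$$
D=\overline{\rho\tilde U_1}/\bar\rho,\qquad Z=\frac\gamma2\sin2x,\qquad
\gamma=\frac{\lambda^{2s-2}(\lambda^2-3)}{32(2+\lambda^2)^s}\in[c,C].
$$
The mean density is transported by $v+D$. Let $\chi_t=\mathrm{id}+\zeta_t$ be the flow of this odd field, so that $\bar\rho(\chi)\chi'=1$. We will show that
$$
\xi_t=\zeta_t-\kappa_tZ
$$
is small compared with $\kappa$. Work on the maximal interval $[0,t_1]\subset[0,T]$ on which
$$
\delta\le\delta_0,\qquad|\xi'|_0\le\kappa.\tag{20}
$$
There (16) and $\chi^{-1}(x)=\int_0^x\bar\rho$ give
$$
|\zeta|_s\le C,\qquad\|\zeta'\|_\infty+\|\xi'\|_\infty\le C\delta_0,\qquad|\zeta'|_0\le C\kappa.
$$

### C.4. The approximate mean velocity

By (18), $|D|_{s-1}\le Cb\omega^2/\lambda$. To estimate $\partial_tD$, insert (15) into
$$
D=\overline{\rho\tilde K(\rho\Phi_x)}/\bar\rho.
$$
Since $\alpha b\le1$, the term $\alpha\Phi+h$ is bounded in $H^{s-1}$. By (17), it contributes $O(\omega^2/\lambda)$ in $H^{s-1}$. The terms $U\cdot\nabla\Phi$ and $\partial_th$ contribute $O(b\dot\delta\,\omega^2/\lambda)$ in $H^{s-2}$.

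Split $D=D^<+D^>$ into frequencies $|l|\le\lambda$ and $|l|>\lambda$. These bounds give
$$
\|D^<\|\le Cb\omega^2,\qquad\|\partial_tD^<\|\le C\omega^2(1+\lambda b\dot\delta),\qquad|D^>|_1\le Cb\omega^3.\tag{21}
$$
Define $v^*=\dot\kappa_tZ-D^<$. By (2), $0\le\dot\kappa_t\le2b\omega^2$ and $|\ddot\kappa_t|\le C\omega^2$. Using (18) and (19), we obtain
$$
\|v^*\|\le CB\omega^2,\qquad|v^*|_{s+1}\le\frac{C\lambda\kappa}B,\qquad
\|\dot v^*+\alpha v^*\|\le C\omega^2+\frac{C\lambda\kappa}B\|v\|.\tag{22}
$$

### C.5. Slow variation in the mean coordinates

Composition with $\chi$ acts on $x$ only. Set $\nabla_\lambda=(\lambda^{-1}\partial_x,\partial_y)$ and
$$
r=\chi'\,\rho\circ\chi,\qquad\psi=-b^{-1}\Phi\circ\chi,\qquad p=r\nabla_\lambda\psi,\qquad p^0=\nabla_\lambda\rho_0.
$$
Then $\bar r=1$, and $r,\log r,\psi$ are bounded in $H^3$. We claim that
$$
\|p\|_\infty\le C,\qquad|p-p^0|_0\le C\eta,\qquad|\partial_tp|_0\le C\kappa/b.\tag{23}
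$$

The velocity in these coordinates is $\hat U=\big((\tilde U_1-D)\circ\chi/\chi',\ \tilde U_2\circ\chi\big)$. It satisfies $|\hat U|_3\le Cb\omega^2$, and
$$
\partial_tr+\nabla\cdot(r\hat U)=0,\qquad
b(\partial_t\psi+\hat U\cdot\nabla\psi)=\log r-\log\chi'-\psi.
$$
Thus $|\partial_tr|_2\le Cb\omega^2$, and $\vartheta=\psi-\log r$ solves
$$
b\,\partial_t\vartheta+\vartheta=-\log\chi'-b(\hat U\cdot\nabla\psi+\partial_t\log r).
$$
Splitting frequencies at $\lambda$ gives
$$
\lambda^{-1}|\zeta''|_0\le|\zeta'|_0+\omega|\zeta|_s\le C\kappa.
$$
Hence $\nabla_\lambda$ of the right side is $O(\kappa)$ in $L^2$. Now $\vartheta$ is bounded as $t\downarrow0$, and $1/b\ge1/t$ is not integrable at zero. Variation of constants therefore gives
$$
|\nabla_\lambda\vartheta|_0+b|\nabla_\lambda\partial_t\vartheta|_0\le C\kappa.
$$
The identity $p=\nabla_\lambda r+r\nabla_\lambda\vartheta$ proves (23).

### C.6. The mean force has a potential

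Fix $t$. Transport the density $r$ and the function $-b\psi$ by $(x,y)\mapsto(x+z(x),y)$, where $\|z'\|_\infty\le1/2$. The new state has entropy $\int[z'-\log(1+z')]$ plus a constant. For its momentum $m=\rho(\Phi_x,\lambda\Phi_y)$, consider the oscillatory kinetic energy $\frac12\int m\cdot\tilde Km$. Changing variables writes it as $\kappa_tN(z;p,p)$, where
$$
\begin{aligned}
N(z;p,\hat p)=\frac12\int_{\mathbb R\times\mathbb T}\int_{\mathbb T^2}
&G\big(x_*+z(x)-z(x-x_*),y_*\big)\\
&\times p^z(x,y)\cdot\hat p^z(x-x_*,y-y_*)\,dx\,dy\,dx_*dy_* .
\end{aligned}
$$
Here $p^z=(p_1/(1+z'),p_2)$ and
$$
G(x,y)=\lambda^{2s}\sum_{j\ne0}\nu_j^{1-2s}G_0(\nu_jx)e^{ijy},\qquad\nu_j=(1+\lambda^2j^2)^{1/2},
$$
with $G_0$ the Green function of $(1-\partial_x^2)^s$ on $\mathbb R$.

The function $G_0$ and its first two derivatives decay exponentially. Therefore, uniformly in $\lambda$,
$$
\int_{\mathbb R}\sup_{y,\ 1/2\le\tau\le3/2}\big|x^i(\partial_x^iG)(\tau x,y)\big|\,dx\le C,\qquad i=0,1,2.
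$$
Also $z(x)-z(x-x_*)=x_*\int_0^1z'(x-\tau x_*)d\tau$, and this averaging is a contraction on $L^2$ and $L^\infty$. Differentiating $N$ in $z$ and applying Hölder's inequality for fixed $(x_*,y_*)$ gives
$$
\begin{aligned}
|N'(z;p,\hat p)w|&\le C\|p\|_\infty|\hat p|_0|w'|_0,\\
|N''(z;p,p)(w_1,w_2)|&\le C\|p\|_\infty^2|w_1'|_0|w_2'|_0.
\end{aligned}\tag{24}
$$

Define
$$
W_t(z)=\int[z'-\log(1+z')]+\kappa_tN(z;p_t,p_t).
$$
Varying $z$ at $\zeta_t$ in the direction $w\circ\chi_t$ transports the actual state by the field $we_1$. The entropy then varies by $-\int w'\bar\rho$. The momentum varies by $-\partial_x(wm)-m_1w'e_1$, so the oscillatory kinetic energy varies by
$$
\int(w\,m\cdot\partial_x\tilde u-m_1\tilde u_1w')=-\langle u,[\tilde u,we_1]\rangle.\tag{25}
$$
Testing (4) with $we_1$ therefore gives the exact equation
$$
\langle\dot v+\alpha v,w\rangle=\langle v,vw'-wv'\rangle-W_t'(\zeta_t)[w\circ\chi_t].\tag{26}
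$$

We next evaluate the left side of (25) for $m=\lambda p^0$, for which $\tilde u=(2+\lambda^2)^{-s}m$. Since
$$
\overline{\tfrac12|m|^2+m_1^2}=\frac{3\sin^2x+\lambda^2\cos^2x}{16},
$$
integration by parts gives $N'(0;p^0,p^0)w=-\int Z'w'$. Thus $F_t(\xi)=W_t'(\kappa_tZ+\xi)$ satisfies, with $z=\kappa_tZ+\xi$,
$$
F_t(\xi)w=\int\xi'w'-\int\frac{(z')^2}{1+z'}w'+\kappa_t\big[N'(z;p_t,p_t)-N'(0;p^0,p^0)\big]w.
$$
For any $\xi$ with $|\xi'|_0\le\kappa$ and $\|\xi'\|_\infty\le C\delta_0$, estimates (23) and (24) now yield
$$
\Big|F_t(\xi)w-\int\xi'w'\Big|\le C(\kappa\eta+\delta_0|\xi'|_0)|w'|_0,\tag{27}
$$
$$
|(\partial_tF_t)(\xi)w|\le C(\eta\dot\kappa_t+\kappa b\omega^2)|w'|_0.\tag{28}
$$
The derivative in (28) is taken at fixed $\xi$. The time integral of its coefficient is at most $C\kappa\eta$.

### C.7. The relative energy estimate

Set $w=v-v^*$ and
$$
\Pi=W_t(\zeta_t)-W_t(\kappa_tZ)=\int_0^1F_t(\tau\xi)\xi\,d\tau.
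$$
Both vanish at $t=0$. For small $\delta_0$, (27) gives $\Pi\ge\frac14|\xi'|_0^2-C\kappa^2\eta^2$.

By the definition of $v^*$,
$$
\dot\xi=w\circ\chi+e,\qquad e=D^>\circ\chi+\dot\kappa_t(Z\circ\chi-Z).
$$
From (19) and (21),
$$
\int_0^{t_1}|e'|_0\,dt\le C(\eta\omega+\kappa^2)\le C\kappa\eta.\tag{29}
$$
Testing (26) with $w$ gives
$$
\begin{aligned}
\frac d{dt}\Big(\frac{\|w\|^2}2+\Pi\Big)+\alpha\|w\|^2
={}&-\langle\dot v^*+\alpha v^*,w\rangle+\langle v,v^*v'-v(v^*)'\rangle\\
&+F_t(\xi)e+\int_0^1(\partial_tF_t)(\tau\xi)\xi\,d\tau.
\end{aligned}\tag{30}
$$
Integrating the highest derivative by parts bounds the second term on the right by $C|v^*|_{s+1}\|v\|^2$. By (22) and the smallness of $\lambda\kappa$, the first two terms together are at most
$$
\frac{\|w\|^2}{100B}+CB\omega^4.
$$

Define
$$
S^2=\sup_{[0,t_1]}\|w\|^2+\sup_{[0,t_1]}|\xi'|_0^2+\int_0^{t_1}\alpha\|w\|^2dt.
$$
Since $1/B=1/T+\alpha_T$ and $\alpha$ is nonincreasing, $\int_0^{t_1}\|w\|^2dt\le BS^2$. By (27)–(29), the last two terms of (30) integrate to at most $C\kappa\eta(S+\kappa\eta)$. Consequently
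$$
S^2\le\tfrac7{100}S^2+C\eta\omega^2+C\kappa\eta(S+\kappa\eta),
$$
and so
$$
S\le C(\omega\sqrt\eta+\kappa\eta)\le C\sqrt{c_*}\,\kappa.
$$
Using (18), (19) and (22), we also obtain
$$
\delta(t_1)\le C\eta+C\sqrt{BT}\,S\le C\big(\eta+\kappa\eta\sqrt{BT}\big)\le Cc_*.
$$
For small $c_*$, both inequalities in (20) are strict. Hence $t_1=T$.

Finally, test the KSD with the fixed field $\sin(2x_1)e_1$. Since $\xi$ is odd, $|\xi|_0\le|\xi'|_0$, and
$$
2\int\bar\rho_t\cos2x=2\int\cos2(x+\zeta_t)
=-4\int\zeta_t\sin2x+O(\kappa^2)=-\gamma\kappa_t+O(\sqrt{c_*}\,\kappa).
$$
On $[T/2,T]$ we have $\kappa_t\ge\kappa/4$. Therefore $\mathrm{KSD}(\rho_t)\ge c\kappa\ge c'B^{1/4}T^{-3/4}$.

The first example gives at least $cT^{-2/3}$ when $B\le T^{1/3}$, and the bound $cB^{1/4}T^{-3/4}$ does so when $B\ge T^{1/3}$. ∎
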